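# A Separation Proof of Existence and Uniqueness for Strictly Monotone Network Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Fisk and Nguyen showed that the equilibrium equation $d=H(d)$ has exactly one solution when $H$ is a bounded continuous self-map of a nonempty closed convex set in $\mathbb R^p$ and $d-H(d)$ is strictly monotone. Their proof rests on Brouwer's theorem. We prove the same statement with one separating hyperplane and one algebraic identity, and with no fixed point theorem. Their existence theorem without monotonicity is proved separately. We also prove their contraction criteria for a two mode logit model, with a necessary correction to the point at which the logit weights are evaluated.

## Introduction

In the framework of Fisk and Nguyen [1], a travel demand $d$ is assigned to a network, the assignment produces travel costs, and these costs produce a new demand $H(d)$. An equilibrium is a solution of

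$$F(d):=d-H(d)=0. \tag{1}$$

We take the main result of [1] to be its Theorem 2: for bounded continuous $H$, equation (1) has exactly one solution if $F$ is strictly monotone. Uniqueness is immediate, so the work lies in proving existence.

There are two established ways of doing this. The first, used in [1], is Brouwer's theorem. Its short analytic proofs, such as those of Milnor [2], Rogers [3], Báez-Duarte [4] and Lax [5], require a smooth approximation of the mapping and an identity for integrals of Jacobian determinants.

The second goes through monotone variational inequalities. One solves finite subsystems of the inequalities $F(y)\cdot(y-d)\ge0$, as in Minty [6] or by the convex intersection principle of Granas and Lassonde [7, 8]. The finite intersection property then gives a solution of the whole system. A limiting argument replaces $F(y)$ by $F(d)$, and the choice $y=H(d)$ gives (1). Crouzeix [9] has also given an elementary existence proof for monotone variational inequalities in finite dimensions.

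The proof below works directly with (1). One separation shows that some weighted average of the vectors $(F(d),\,F(d)\cdot d)$ is exactly zero. Strict monotonicity then forces all the weight onto a single point, which is the equilibrium.

The ingredients have precedents. Hart and Schmeidler [10] obtained averaged equilibria of games by duality. Zhang et al. [11, Theorem 3.5] use minimax and Carathéodory's theorem for averaged variational inequalities, and Ahunbay [12] tests averaged equilibria against gradient fields. Ui [13] used strict monotonicity to prove uniqueness of correlated equilibria. Summing the monotonicity inequality over a convex combination is standard [6, 7, 8]. The contribution here is the choice of the set to be separated, which makes the remaining stages of the variational inequality argument unnecessary.

Theorems are numbered as in [1]. The proof of Theorem 2 uses none of the others.

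## The Equilibrium Model

The possible demands form a nonempty closed convex set $\mathcal D\subset\mathbb R^p$, with one coordinate for each mode and origin/destination pair. In [1], travel costs depend continuously on demand, and demand is a bounded continuous function of cost with values in $\mathcal D$. We use only the consequence that

$$H:\mathcal D\to\mathcal D\quad\text{is continuous and bounded.} \tag{2}$$

The intersection of $\mathcal D$ with a closed ball containing $H(\mathcal D)$ is nonempty, compact and convex. It is mapped into itself and contains every fixed point. We therefore take $\mathcal D$ to be compact.

The mapping $F$ is *strictly monotone* if

$$[F(d)-F(e)]\cdot[d-e]>0\qquad\text{for all } d\ne e \text{ in }\mathcal D. \tag{3}$$

It is *monotone* if the weak inequality holds.

Two elementary facts are needed for the main theorem:

i) The convex hull of a compact set $X\subset\mathbb R^k$ is compact. By Carathéodory's theorem each of its points is a convex combination of $k+1$ points of $X$, so the hull is a continuous image of the product of $X^{k+1}$ and a simplex [14, §17].

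ii) If a nonempty compact convex set $C$ does not contain $0$, some vector $z$ has $z\cdot y>0$ for all $y\in C$. The point $z\in C$ nearest to $0$ will do, since $z\cdot(y-z)\ge0$.

## Existence and Uniqueness

Without monotonicity, the existence statement is Brouwer's theorem itself. We include a proof for completeness and for comparison, and claim no new principle for it. It obtains a change of variables formula of the kind in [4, 5] by the continuation device of [2, 3].

**Theorem 1.** Under (2), equation (1) has a solution.

*Proof.* Translate so that $0\in\mathcal D$, let $P$ be the nearest point projection onto $\mathcal D$, and put

$$h(y)=\max\{0,\,1-\|y-Py\|\}\,H(Py).$$

This is a continuous, compactly supported extension of $H$ to $\mathbb R^p$, with values in $\mathcal D$. If $H$ has no fixed point, neither has $h$, and $\|y-h(y)\|$ is bounded away from zero. After mollifying, we have a smooth $h$, supported in a ball $B$ centred at $0$, with $\|y-h(y)\|\ge r>0$ everywhere.

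For $k>0$, the function

$$J(t)=\int_B e^{-k\|y-th(y)\|^2}\det\bigl(I-th'(y)\bigr)\,dy$$

is real analytic on $\mathbb R$, since the integrand extends to an entire function of $t$, jointly continuous in $(y,t)$. For small $|t|$, the map $y\mapsto y-th(y)$ has positive Jacobian and is a bijection of $\mathbb R^p$ by the contraction principle. It is the identity outside $B$, so it maps $B$ onto $B$, and a change of variables gives $J(t)=J(0)$.

By analyticity, $J(1)=J(0)$. But $|J(1)|\le c_1e^{-kr^2}$ and $J(0)\ge c_2e^{-kr^2/4}$, with $c_1,c_2>0$ independent of $k$. This is impossible for large $k$. ∎

The main theorem needs none of this analysis.

**Theorem 2.** Under (2) and (3), equation (1) has exactly one solution.

*Proof.* We first show that $0$ lies in the convex hull of the compact set

$$\{(F(d),\ F(d)\cdot d):d\in\mathcal D\}\subset\mathbb R^{p+1}.$$

If not, i) and ii) give $a\in\mathbb R^p$ and $b\in\mathbb R$ such that

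$$(a+bd)\cdot F(d)>0\qquad\text{for all }d\in\mathcal D. \tag{4}$$

Now $a+bd$ is the gradient of $q(d)=a\cdot d+\tfrac b2\|d\|^2$. Let $d$ minimize $q$ on $\mathcal D$. The segment from $d$ to $H(d)=d-F(d)$ lies in $\mathcal D$, and by (4) $q$ initially decreases along it. This is a contradiction.

Hence there are finitely many points $d^i\in\mathcal D$ and weights $\lambda_i>0$, summing to $1$, with

$$\sum_i\lambda_iF(d^i)=0,\qquad \sum_i\lambda_iF(d^i)\cdot d^i=0. \tag{5}$$

Put $d^*=\sum_i\lambda_id^i\in\mathcal D$. From (5) and $\sum_i\lambda_i(d^i-d^*)=0$,

$$\sum_i\lambda_i\,[F(d^i)-F(d^*)]\cdot[d^i-d^*]=0.$$

By (3), every $d^i$ equals $d^*$, so the first equation in (5) reads $F(d^*)=0$. By (3) again, $F$ has no other zero. ∎

The sign of $b$ is immaterial, because $q$ need not be convex. Also, $H$ served only to show that each $d\in\mathcal D$ satisfies

$$d-tF(d)\in\mathcal D\qquad\text{for all sufficiently small }t>0. \tag{6}$$

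Thus any continuous strictly monotone $F$ satisfying (6) on a nonempty compact convex set has exactly one zero there.

## Solution methods

The algorithms of [1] have the form $d^{k+1}=\Phi(d^k)$, where $\Phi:\mathcal D\to\mathcal D$ fixes an equilibrium $d^*$. Fix a norm and $\delta>0$, and let

$$S=\{d\in\mathcal D:\|d-d^*\|\le\delta\}.$$

For a function $\phi$ on $S$, let $\operatorname{lip}\phi(d)$ be the infimum of its Lipschitz constants on neighbourhoods of $d$ in $S$. Where $\phi$ is continuously differentiable, this is at most the operator norm $\|\phi'(d)\|$. Where finitely many such pieces meet, it is at most the largest of their derivative norms. We use it in place of the one-sided derivatives of [1].

**Lemma.** If $\operatorname{lip}\Phi(d)<1$ for every $d\in S$, then $\Phi$ is a contraction of $S$ into itself, and the iterates converge to $d^*$ from any $d^0\in S$.

*Proof.* Cover $S$ by finitely many relatively open sets on which $\Phi$ has Lipschitz constant less than $1$, and let $\alpha$ be the largest of these constants. Any segment in $S$ can be cut into pieces each lying in one of the sets, so $\Phi$ is $\alpha$-Lipschitz on $S$. In particular $\|\Phi(d)-d^*\|\le\alpha\|d-d^*\|$. ∎

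## The two mode logit model

Here $d$ is the auto demand, $\mathcal D=\prod_{n=1}^N[0,D_n]$ with $D_n>0$, and

$$H_n(d)=\frac{D_n}{1+\exp\{x_n+\beta[u_n(d)-v_n(d)]\}}, \tag{7}$$

where $\beta>0$ and the $x_n$ are constants. The user equilibrium auto costs $u$ and the scaled transit costs $v$ are continuous, as in the general model. The auto link costs $c$ are increasing.

The mapping $u$ is monotone. To see this, let $f$ and $\tilde f$ be equilibrium flows for $d$ and $\tilde d$. Since $u(d)$ lists the shortest path costs under $c(f)$, we have $c(f)\cdot f=u(d)\cdot d$ and $c(f)\cdot\tilde f\ge u(d)\cdot\tilde d$. Together with the same relations for $c(\tilde f)$, these give

$$[u(d)-u(\tilde d)]\cdot[d-\tilde d]\ \ge\ [c(f)-c(\tilde f)]\cdot[f-\tilde f]\ \ge\ 0.$$

For $0<s<D_n$ define

$$g_n(s)=\frac1\beta\Bigl(x_n+\log\frac{s}{D_n-s}\Bigr),\qquad w_n(s)=\frac1{g_n'(s)}=\frac{\beta s(D_n-s)}{D_n}.$$

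The weight $w_n$ is the quantity $\beta D_nL_n$ of [1]. With $g$ acting coordinatewise, (7) becomes

$$g(H(d))=v(d)-u(d). \tag{8}$$

(The logarithmic term is misprinted in equations (13) and (15) of [1]. The proofs there use the derivative of the term given here.)

The mapping $G=g+u$ is strictly monotone on the interior of $\mathcal D$. Given $y\in\mathbb R^N$, consider $G-y$ on the box $\prod_n[\varepsilon,D_n-\varepsilon]$. Since $u$ is bounded, for small $\varepsilon$ its $n$th component is negative where $d_n=\varepsilon$ and positive where $d_n=D_n-\varepsilon$. Thus (6) holds on this box, and $G-y$ has a zero.

Consequently $G$ is a bijection onto $\mathbb R^N$. Florian's algorithm [15], which iterates

$$T(d)=G^{-1}(v(d)),$$

is therefore well defined. By (8), $T$ and $H$ have the same fixed points.

The criterion for $H$ is essentially the calculation in [1].

**Theorem 3.** Use the norm $\|\cdot\|_\infty$. The mapping $H$ is a contraction of $S$ into itself if

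$$w_n(H_n(d))\,\operatorname{lip}(u_n-v_n)(d)<1\qquad\text{for all } n \text{ and all } d\in S.$$

*Proof.* By (8) and the mean value theorem,

$$|H_n(d)-H_n(\tilde d)|=w_n(\xi_n)\,|(u_n-v_n)(d)-(u_n-v_n)(\tilde d)|$$

for some $\xi_n$ between $H_n(d)$ and $H_n(\tilde d)$. As $H$ is continuous, the hypothesis gives $\operatorname{lip}H<1$ on $S$, and the Lemma applies. ∎

For $T$, the proof in [1] uses the inverse function theorem, symmetry of the Jacobian of $u$, and an eigenvalue comparison. All three can be replaced by the standard Lipschitz estimate for the inverse of a strongly monotone mapping. Related convergence analyses are given by Dafermos [16] and by Florian and Spiess [17].

**Theorem 4.** Use the norm $\|\cdot\|_2$. The mapping $T$ is a contraction of $S$ into itself if

$$w_n(T_n(d))\,\operatorname{lip}v(d)<1\qquad\text{for all } n \text{ and all } d\in S.$$

*Proof.* Let $e=T(d)$ and $\tilde e=T(\tilde d)$. Then $g_n(e_n)-g_n(\tilde e_n)=(e_n-\tilde e_n)/w_n(\xi_n)$ for some $\xi_n$ between $e_n$ and $\tilde e_n$. Put $W=\max_n w_n(\xi_n)$. Since $u$ is monotone,

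$$\frac{\|e-\tilde e\|^2}{W}\le[G(e)-G(\tilde e)]\cdot[e-\tilde e]=[v(d)-v(\tilde d)]\cdot[e-\tilde e],$$

and hence

$$\|T(d)-T(\tilde d)\|\le W\,\|v(d)-v(\tilde d)\|.$$

Because $w_n\le\beta D_n/4$, this shows that $T$ is continuous. So $W\to\max_n w_n(T_n(z))$ as $d,\tilde d\to z$. The hypothesis now gives $\operatorname{lip}T<1$ on $S$, and the Lemma applies. ∎

In [1] the weight is printed as $w_n(d_n)$, although the chain rule used there produces the weight at the image point. The two agree at $d^*$, so the proofs above show that the printed conditions give a contraction on a sufficiently small ball about $d^*$.

They need not give one on all of $S$. Take one link, $N=D_1=\beta=1$, and $S=[\eta,1-\eta]$, and write $\ell(d)=\log\frac d{1-d}$. Let $u=\kappa+\ell/4$ on $S$, continued along its tangents outside $S$, with $\kappa$ large enough that $u>0$. Let $v=3u$ and $x_1=2\kappa$. Then $d^*=1/2$, and the printed conditions hold on $S$:

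$$w_1(d)\,|u'(d)-v'(d)|=\tfrac12,\qquad w_1(d)\,|v'(d)|=\tfrac34.$$

However, $\ell(H(d))=\frac12\ell(d)$ and $\ell(T(d))=\frac35\ell(d)$ on $S$. As $\eta\to0$ we get $H'(\eta)\sim\frac12\eta^{-1/2}$ and $T'(\eta)\sim\frac35\eta^{-2/5}$, so for small $\eta$ neither mapping is a contraction on $S$.

## Discussion

Theorem 2 has been proved under its original hypotheses, with no differentiability, Lipschitz or strong monotonicity assumption. Compared with the analytic route through Brouwer's theorem, the proof needs no extension or smoothing of $H$, and no determinants or integrals. Compared with the route through [6, 7, 8], it needs no auxiliary system of inequalities, no intersection principle and no limiting argument to return to the original problem. It uses instead the compactness of a convex hull and the existence of a minimum of a quadratic.

The saving comes from using strict monotonicity for existence as well as for uniqueness. The variational inequality route remains more general, since it covers operators that are only monotone and extends to infinite dimensions. For Theorem 1, which is Brouwer's theorem, no comparable saving is claimed.

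## References

1. Fisk, C., and Nguyen, S. (1980, revised 1981). A unified approach for the solution of network equilibrium problems. Publication #408 (CRT #169), Université de Montréal.

2. Milnor, J. (1978). Analytic proofs of the "hairy ball theorem" and the Brouwer fixed point theorem. American Mathematical Monthly 85, 521–524.

3. Rogers, C.A. (1980). A less strange version of Milnor's proof of Brouwer's fixed-point theorem. American Mathematical Monthly 87, 525–527.

4. Báez-Duarte, L. (1993). Brouwer's fixed-point theorem and a generalization of the formula for change of variables in multiple integrals. Journal of Mathematical Analysis and Applications 177, 412–414.

5. Lax, P.D. (1999). Change of variables in multiple integrals. American Mathematical Monthly 106, 497–501.

6. Minty, G.J. (1962). On the simultaneous solution of a certain system of linear inequalities. Proceedings of the American Mathematical Society 13, 11–12.

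7. Granas, A., and Lassonde, M. (1995). Some elementary general principles of convex analysis. Topological Methods in Nonlinear Analysis 5, 23–37.

8. Lassonde, M. (2015). Convex KKM maps, monotone operators and Minty variational inequalities. arXiv:1503.06363.

9. Crouzeix, J.-P. (2016). An elementary proof of the existence of solutions of a monotone variational inequality in the finite-dimensional case. Journal of Optimization Theory and Applications, doi:10.1007/s10957-015-0760-6. (Cited from its abstract.)

10. Hart, S., and Schmeidler, D. (1989). Existence of correlated equilibria. Mathematics of Operations Research 14, 18–25.

11. Zhang, B.H., Anagnostides, I., Tewolde, E., Berker, R.E., Farina, G., Conitzer, V., and Sandholm, T. (2025). Expected variational inequalities. arXiv:2502.18605.

12. Ahunbay, M.Ş. (2024). First-order (coarse) correlated equilibria in non-concave games. arXiv:2403.18174.

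13. Ui, T. (2008). Correlated equilibrium and concave games. International Journal of Game Theory 37, 1–13.

14. Rockafellar, R.T. Convex Analysis. Princeton University Press (1970).

15. Florian, M. (1977). A traffic equilibrium model of travel by car and public transit modes. Transportation Science 11, 166–179.

16. Dafermos, S. (1982). Relaxation algorithms for the general asymmetric traffic equilibrium problem. Transportation Science 16, 231–240.

17. Florian, M., and Spiess, H. (1983). On binary mode choice/assignment models. Transportation Science 17, 32–47.
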